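# A Short Proof of the Primal Characterization of Error Bounds for Composite-convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Théra and Yao expressed the local error bound modulus of an inequality $f(g(x))\le 0$, with $f$ convex and $g$ smooth and metrically regular, through tangent cones, directional derivatives and the Hausdorff–Pompeiu excess. We prove their theorem in arbitrary Banach spaces by two applications of Ekeland's variational principle. Neither the Shapiro contact property nor an open mapping theorem is needed. The argument also shows that the formula holds with no regularity assumption when it is written with the tangent cone of the solution set.

**Keywords.** Error bound · composite-convex inequality · Bouligand tangent cone · Ekeland's variational principle

## 1 Introduction

This paper concerns local error bounds for the inequality $f(g(x))\le0$, where $f$ is convex and $g$ is continuously differentiable. An error bound estimates the distance to the solution set by a multiple of the residual. The subject began with Hoffman's theorem on linear systems [5], and general criteria were developed by Ioffe [6] and by Azé and Corvellec [1], among many others.

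For convex inequalities, Lewis and Pang [7] and Zheng and Ng [15] obtained dual conditions at points of the solution set, and Wei, Yao and Zheng [14] obtained primal ones. Related finite-dimensional criteria are due to Meng and Yang [8] and, recently, Han [4]. Wei, Théra and Yao [12, Theorem 4.4] extended the primal characterization and the exact formula for the modulus to composite-convex inequalities in Banach spaces, assuming that $g$ is metrically regular. They later gave a dual counterpart in Asplund spaces [13].

The proof in [12], the only one we know, rests on the Shapiro first order contact property. It deduces from metric regularity that $\nabla g$ is surjective at the reference point. It then proves that nearby derivatives are uniformly open, using the open mapping theorem, Rådström's cancellation lemma and a theorem of Jameson. It follows that inverse images preserve the Shapiro property. This is applied to both the solution set and the epigraph, so that a separately proved criterion for lower semicontinuous functions can be used.

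We remove this chain of results. To bound the modulus from below, we apply Ekeland's principle to the *directional derivative*, and the error bound itself forces the resulting vector to be tangent to the solution set. To bound it from above, we use an approximate projection, as in [12], but one scalar inequality replaces the analysis of the epigraph. The only results quoted without proof are Ekeland's principle, the mean value inequality and elementary properties of convex functions.

Section 2 contains the notation and the approximate projection. Section 3 gives two facts of first order calculus. In Section 4 we prove the formula without regularity (Theorem 4.1) and deduce the theorem of Wei, Théra and Yao (Theorem 4.2).

## 2 Preliminaries

Throughout, $X$ and $Y$ are Banach spaces, $B(x,\delta)$ is an open ball, $\operatorname{bd}A$ is the boundary of $A$, and $[s]_+:=\max\{s,0\}$. The *excess* of $C$ beyond $D$ is $e(C,D):=\sup_{x\in C}d(x,D)$.

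For a closed set $A$ and $a\in A$, the *Bouligand tangent cone* $T(A,a)$ consists of all $k$ for which there are $t_n\downarrow0$ and $k_n\to k$ with $a+t_nk_n\in A$.

We use Ekeland's principle [2, Theorem 1.1] in the following form.

**Lemma 2.1.** *Let $A\subseteq X$ be closed, $\theta:A\to[0,+\infty)$ continuous, $z_0\in A$ and $\lambda>0$. Then there is $z\in A$ such that $\theta(z)\le\theta(z_0)$, $\lambda\|z-z_0\|\le\theta(z_0)$ and*
$$\theta(z)\le\theta(w)+\lambda\|w-z\|\qquad\forall w\in A.$$

The next lemma is a variant of a result of Shen, Yao and Zheng [11, Theorem 4.1], which [12] quotes. We include a proof.

**Lemma 2.2.** *Let $A\subseteq X$ be closed, $\bar x\in A$, $x\notin A$ and $0<\varepsilon<1/2$. Then there is $a\in\operatorname{bd}A$ such that*
$$\|x-a\|\le\|x-\bar x\|\quad\text{and}\quad(1-2\varepsilon)\|x-a\|\le d(x-a,T(A,a)).$$

**Proof.** Apply Lemma 2.1 with $\theta=\|x-\cdot\|$, $z_0=\bar x$ and $\lambda=\varepsilon$. We obtain $a\in A$, with $\|x-a\|\le\|x-\bar x\|$, that minimizes over $A$ the convex function $\psi(u):=\|x-u\|+\varepsilon\|u-a\|$.

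If $a+tk\in A$ and $0<t\le1$, then $\psi(a)\le\psi(a+tk)\le(1-t)\psi(a)+t\psi(a+k)$, so $\psi(a)\le\psi(a+k)$. By continuity, this last inequality holds for every $k\in T(A,a)$. With $h:=x-a$, it gives
$$\|h\|\le\|h-k\|+\varepsilon\|k\|\le(1+\varepsilon)\|h-k\|+\varepsilon\|h\|.$$
Taking the infimum over $k$ and using $d(h,T(A,a))\le\|h\|$, we get the second assertion. In particular $T(A,a)\ne X$, so $a\in\operatorname{bd}A$. $\square$

## 3 First order estimates and metric regularity

From now on, $g:X\to Y$ is continuously differentiable and $f:Y\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. Put
$$\varphi:=f\circ g,\qquad S_f:=\{y:f(y)\le0\},\qquad S:=\{x:\varphi(x)\le0\}=g^{-1}(S_f).$$
Both sets are closed. We fix $\bar x\in S$ with $g(\bar x)\in\operatorname{int}(\operatorname{dom}f)$.

The function $f$ is Lipschitz, with some constant $L>0$, on an open ball $V$ centered at $g(\bar x)$ [10, Propositions 1.6 and 3.3]. For $y\in V$, the directional derivative
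$$d^+f(y,v):=\lim_{t\downarrow0}\frac{f(y+tv)-f(y)}t$$
is therefore finite, positively homogeneous and $L$-Lipschitz in $v$. By convexity, $d^+f(y,v)\le f(y+v)-f(y)$.

On the open set $U:=g^{-1}(V)$ the function $\varphi$ is continuous, so
$$\varphi(a)=0\qquad\forall a\in U\cap\operatorname{bd}S.\tag{3.1}$$
For $a\in U$, define the continuous, positively homogeneous function
$$p_a(h):=d^+f(g(a),\nabla g(a)h),\qquad h\in X.$$

Part (i) below is the usual chain rule. Part (ii) is a first order form of approximate convexity in the sense of Ngai, Luc and Théra [9].

**Lemma 3.1.**

(i) *For $a\in U$ and $h\in X$, one has $\varphi(a+th)=\varphi(a)+tp_a(h)+o(t)$ as $t\downarrow0$.*

(ii) *For $z\in U$ and $\varepsilon>0$, there is a ball $W\subseteq U$ centered at $z$ such that, for all $x,a\in W$,*
$$p_a(x-a)\le\varphi(x)-\varphi(a)+\varepsilon\|x-a\|.\tag{3.2}$$

**Proof.** (i) This holds because $g(a+th)=g(a)+t\nabla g(a)h+o(t)$ and $f$ is Lipschitz near $g(a)$.

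(ii) By the continuity of $\nabla g$ and the mean value inequality, we can choose $W$ so that $L\|g(x)-g(a)-\nabla g(a)(x-a)\|\le\varepsilon\|x-a\|$ for $x,a\in W$. Then
$$p_a(x-a)-\varepsilon\|x-a\|\le d^+f(g(a),g(x)-g(a))\le\varphi(x)-\varphi(a).\qquad\square$$

**Definition 3.1.** The mapping $g$ is *metrically regular around* $\bar x$ if there are $\kappa,r>0$ such that
$$d(x,g^{-1}(y))\le\kappa\|g(x)-y\|\qquad\forall x\in B(\bar x,r),\ y\in B(g(\bar x),r).$$

We need this property only for the following classical formula of Lyusternik type (compare [12, Lemma 3.2]).

**Lemma 3.2.** *If $g$ is metrically regular around $\bar x$, then for all $a\in S$ near $\bar x$,*
$$T(S,a)=\nabla g(a)^{-1}\big(T(S_f,g(a))\big).$$

**Proof.** If $t_n\downarrow0$, $k_n\to k$ and $a+t_nk_n\in S$, then $g(a+t_nk_n)\in S_f$ and $(g(a+t_nk_n)-g(a))/t_n\to\nabla g(a)k$. This proves "$\subseteq$".

Conversely, let $a\in S\cap B(\bar x,r)$ with $g(a)\in B(g(\bar x),r)$. Suppose that $y_n:=g(a)+t_nv_n\in S_f$, where $t_n\downarrow0$ and $v_n\to\nabla g(a)k$. For large $n$,
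$$d(a+t_nk,S)\le d(a+t_nk,g^{-1}(y_n))\le\kappa\|g(a+t_nk)-y_n\|=o(t_n).$$
Hence $k\in T(S,a)$. $\square$

## 4 Main results

The inequality $\varphi(x)\le0$ has a *local error bound* at $\bar x$ if there are $\tau,\delta>0$ such that
$$d(x,S)\le\tau[\varphi(x)]_+\qquad\forall x\in B(\bar x,\delta).\tag{4.1}$$
The *modulus* $\tau(S,\bar x)$ is the infimum of all such $\tau$, with $\inf\emptyset=+\infty$. Thus a local error bound exists exactly when the modulus is finite.

For $a\in U\cap\operatorname{bd}S$, put
$$E(a):=e\big(\{h\in X:p_a(h)\le1\},\,T(S,a)\big).$$
Upper limits along $\operatorname{bd}S$ are understood as
$$\limsup_{a\to\bar x,\ a\in\operatorname{bd}S}E(a):=\inf_{\delta>0}\ \sup\{E(a):a\in U\cap B(\bar x,\delta)\cap\operatorname{bd}S\}.$$
The point $a=\bar x$ is allowed, as in [12, Example 4.1]. The convention $\sup\emptyset=0$ covers the trivial case $\bar x\in\operatorname{int}S$.

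Our first theorem does not assume metric regularity.

**Theorem 4.1.** *Let $\bar x\in S$ and $g(\bar x)\in\operatorname{int}(\operatorname{dom}f)$. Then, in $[0,+\infty]$,*
$$\tau(S,\bar x)=\limsup_{a\to\bar x,\ a\in\operatorname{bd}S}E(a).\tag{4.2}$$

**Proof.** Denote the right-hand side by $\alpha$.

*Step 1: $\alpha\le\tau(S,\bar x)$.* Suppose that (4.1) holds, with $\delta$ so small that $B(\bar x,\delta)\subseteq U$. Let $\sigma>\tau$, $a\in B(\bar x,\delta)\cap\operatorname{bd}S$ and $p_a(h)\le1$. It suffices to find $k\in T(S,a)$ with $\|k-h\|\le\sigma$.

Apply Lemma 2.1 on $X$ with $\theta=[p_a]_+$, $z_0=h$ and $\lambda=1/\sigma$. We obtain $k$ such that $\|k-h\|\le\sigma$ and
$$m:=[p_a(k)]_+\le[p_a(w)]_++\sigma^{-1}\|w-k\|\qquad\forall w\in X.\tag{4.3}$$
By (4.1), (3.1) and Lemma 3.1(i), we have $d(a+tk,S)\le t\tau m+o(t)$ as $t\downarrow0$. So there are vectors $w_t$ with
$$a+tw_t\in S\quad\text{and}\quad\|w_t-k\|\le\tau m+o(1).\tag{4.4}$$
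These vectors stay bounded, so Lemma 3.1(ii) with $z=a$ gives
$$tp_a(w_t)\le\varphi(a+tw_t)+o(t)\le o(t).$$
Hence $[p_a(w_t)]_+\to0$. Putting $w=w_t$ in (4.3) and letting $t\downarrow0$, we get $m\le(\tau/\sigma)m$, and so $m=0$. Now (4.4) shows that $w_t\to k$ and $k\in T(S,a)$.

*Step 2: $\tau(S,\bar x)\le\alpha$.* Suppose that $\alpha<\sigma<+\infty$, and let $0<\varepsilon<1/(2+\sigma)$. Choose a ball $W=B(\bar x,2\delta)\subseteq U$ such that (3.2) holds on $W$ and $E\le\sigma$ on $W\cap\operatorname{bd}S$.

Let $x\in B(\bar x,\delta)\setminus S$, and let $a\in\operatorname{bd}S$ be given by Lemma 2.2 with $A=S$. Then $a\in W$, so (3.1) and (3.2) give
$$p_a(x-a)\le s:=\varphi(x)+\varepsilon\|x-a\|.$$
Here $s>0$ and $p_a((x-a)/s)\le1$. Since $T(S,a)$ is a cone,
$$(1-2\varepsilon)\|x-a\|\le d(x-a,T(S,a))\le sE(a)\le\sigma\varphi(x)+\sigma\varepsilon\|x-a\|.$$
Therefore
$$d(x,S)\le\|x-a\|\le\frac{\sigma}{1-(2+\sigma)\varepsilon}\,\varphi(x).$$
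Thus $\tau(S,\bar x)\le\sigma/(1-(2+\sigma)\varepsilon)$. Let $\varepsilon\downarrow0$ and then $\sigma\downarrow\alpha$. $\square$

The main theorem of [12] follows at once.

**Theorem 4.2** (Wei, Théra and Yao [12, Theorem 4.4]). *Let $\bar x\in S$ and $g(\bar x)\in\operatorname{int}(\operatorname{dom}f)$, and let $g$ be metrically regular around $\bar x$. Then*
$$\tau(S,\bar x)=\limsup_{a\to\bar x,\ a\in\operatorname{bd}S}e\Big(\{h\in X:d^+f(g(a),\nabla g(a)h)\le1\},\ \nabla g(a)^{-1}\big(T(S_f,g(a))\big)\Big).$$
*In particular, $f(g(x))\le0$ has a local error bound at $\bar x$ if and only if this upper limit is finite.*

**Proof.** Substitute the formula of Lemma 3.2 into (4.2). $\square$

The further hypothesis $\operatorname{bd}S_f\subseteq f^{-1}(0)$ made in [12] is not needed. Taking $f$ continuous gives [12, Theorem 4.5].

*Remark 4.1.* We have not used the intermediate result [12, Theorem 4.2]. For comparison, here is its proof, condensed into the same two steps.

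In that result $\varphi$ is any proper lower semicontinuous function vanishing on the boundary of $S=\{\varphi\le0\}$. The function $p_a$ is its lower Hadamard derivative, whose epigraph is $T(\operatorname{epi}\varphi,(a,\varphi(a)))$. A closed set $A$ has the *Shapiro property* at $z$ if $d(u-v,T(A,v))=o(\|u-v\|)$ as $u,v\to z$ in $A$. The assertion is that (4.2) holds if $S$ has this property at its points near $\bar x$ and $\operatorname{epi}\varphi$ has it at $(\bar x,\varphi(\bar x))$. We may assume $\bar x\in\operatorname{bd}S$.

In Step 1, the inequality $p_a(h)\le1$ and (4.1) give $t_n\downarrow0$ and $w_n$ with $a+t_nw_n\in S$ and $\|w_n-h\|\le\tau+o(1)$. The Shapiro property at $a$ gives $d(w_n,T(S,a))\to0$. Hence $d(h,T(S,a))\le\tau$.

In Step 2, we may assume $\sigma\varphi(x)<\|x-\bar x\|$, since otherwise $d(x,S)\le\sigma\varphi(x)$. For small $\delta$, both $(x,\varphi(x))$ and $(a,0)$ are then close to $(\bar x,0)$. Put $\eta:=\varepsilon(\|x-a\|+\varphi(x))$. The Shapiro property of the epigraph gives $h$ with $\|h-(x-a)\|\le\eta$ and $p_a(h)\le\varphi(x)+\eta$. Hence $(1-2\varepsilon)\|x-a\|\le\eta+\sigma(\varphi(x)+\eta)$. For small $\varepsilon$, this is an error bound with constant $(\sigma+(1+\sigma)\varepsilon)/(1-(3+\sigma)\varepsilon)$, which tends to $\sigma$.

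We finish with two cases covered by Theorem 4.1 but not by Theorem 4.2.

**Example 4.1.** Let $g(x_1,x_2)=(x_2-x_1^2,\ x_1^2-x_2)$ on the Euclidean plane, $f(y)=\max\{y_1,y_2\}$ and $\bar x=0$. The range of $g$ is a line, so $g$ is not metrically regular. The set $S$ is the parabola $x_2=x_1^2$. For $a\in S$ we have $p_a(h)=|h_2-2a_1h_1|$ and $T(S,a)=\{h:p_a(h)=0\}$. Hence $E(a)=(1+4a_1^2)^{-1/2}$, and $\tau(S,0)=1$.

**Example 4.2.** Let $f(y)=y$, $g(x)=x^3$ and $\bar x=0$, as in [12, Example 4.2]. Then $p_0\equiv0$ and $T(S,0)=(-\infty,0]$, so (4.2) gives the correct value $\tau(S,0)=+\infty$. The upper limit in Theorem 4.2 is $0$, because $\nabla g(0)^{-1}(T(S_f,0))=\mathbb R$. What fails here is only the tangent cone formula of Lemma 3.2.

## 5 Conclusions

The primal formula for the error bound modulus of a composite-convex inequality follows from Lemma 3.1 and two uses of Ekeland's principle, one on the space of directions and one on the solution set. Metric regularity serves only to express the tangent cone of the solution set through $f$ and $g$.

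## References

1. D. Azé, J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, *ESAIM Control Optim. Calc. Var.* 10 (2004), 409–425.
2. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.
3. H. Gfrerer, First order and second order characterizations of metric subregularity and calmness of constraint set mappings, *SIAM J. Optim.* 21 (2011), 1439–1474.
4. Y. Han, Global and local error bounds: characterizations via directional derivatives and tangent cones, arXiv:2607.29004 (2026).
5. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.
6. A. D. Ioffe, Regular points of Lipschitz functions, *Trans. Amer. Math. Soc.* 251 (1979), 61–69.
7. A. S. Lewis, J.-S. Pang, Error bounds for convex inequality systems, in *Generalized Convexity, Generalized Monotonicity: Recent Results*, Kluwer, 1998, 75–110.
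8. K. W. Meng, X. Q. Yang, Equivalent conditions for local error bounds, *Set-Valued Var. Anal.* 20 (2012), 617–636.
9. H. V. Ngai, D. T. Luc, M. Théra, Approximate convex functions, *J. Nonlinear Convex Anal.* 1 (2000), 155–176.
10. R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.
11. Z. Shen, J.-C. Yao, X. Y. Zheng, Calmness and the Abadie CQ for multifunctions and linear regularity for a collection of closed sets, *SIAM J. Optim.* 29 (2019), 2291–2319.
12. Z. Wei, M. Théra, J.-C. Yao, Primal characterizations of error bounds for composite-convex inequalities, *J. Convex Anal.* 30 (2023), 1329–1350. Results are numbered as in arXiv:2210.00307.
13. Z. Wei, M. Théra, J.-C. Yao, On error bounds of inequalities in Asplund spaces, arXiv:2311.09884 (2023).
14. Z. Wei, J.-C. Yao, X. Y. Zheng, Strong Abadie CQ, ACQ, calmness and linear regularity, *Math. Program.* 145 (2014), 97–131.
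15. X. Y. Zheng, K. F. Ng, Metric regularity and constraint qualifications for convex inequalities on Banach spaces, *SIAM J. Optim.* 14 (2004), 757–772.

**Attribution.** Step 1 of Theorem 4.1 applies to $p_a$ the classical device of showing that the residual vanishes at an Ekeland point; see Ioffe [6] and Azé and Corvellec [1]. The idea that metric subregularity of a constraint system passes to its linearization is also known; see Gfrerer [3].
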